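# Triangular Forms and the Growth of Quadratic Lyapunov Functions for Velocity Observers of Revolute Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the triangular form of the two-link manipulator is only a convenient device for velocity estimation, or a necessary one. We consider Euler-Lagrange systems with a smooth periodic inertia matrix. We allow observers of any order whose exponential convergence is certified, for all velocities and all positions $\|q\|<R$, by a Lyapunov function that is quadratic in the velocity, with leading coefficient depending on the position alone. The least possible size of the coefficient of its linear term is shown to be of order exactly $R^d$, where $d$ is the least number of stages of a triangular form. If there is no triangular form, this size is at least exponential in $R$. When the stages are scalar, one observer with $n$ states and polynomial growth makes the kinetic energy of the error decay exponentially along every motion. Finally, a planar arm with its mass centers on the link axes has a triangular form if and only if it is balanced about every joint beyond the second.

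## I. Introduction

Global velocity estimation for robots is difficult because the Coriolis and centrifugal torques are quadratic in the unmeasured state. One remedy is to remove them by a change of variables. This is always possible with one degree of freedom [2]. In general it requires a flat inertia metric if only the position coordinates are changed [3], and sufficiently many Killing vector fields if quasi-velocities are allowed [4], [5].

A weaker goal is to make the quadratic terms triangular. Mabrouk, Ammar and Vivalda [6] achieved this for a family of systems with two degrees of freedom; see also [7]. Yang, Fang, Chen, Jiang and Cao [1] based a distributed output-feedback design for two-link arms on the same structure, and suggested extending it to more degrees of freedom by solving further partial differential equations. In these works the triangular form is a sufficient condition for the design.

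Other observers need no special structure. Those of [8], [9] use the kinetic energy of the estimation error in the Lyapunov function, and their guarantees are regional. The choice of a nonlinear output injection for this purpose is left open in [9, Sec. 3.2]. The Immersion and Invariance observers [10]–[12] are global, but rely on dynamic scaling, in which the velocity error is divided by an additional observer state. Necessary conditions for observers that contract a Riemannian distance are given in [13]. We know of no result that derives a triangular form from the existence of an observer.

Our aim is to prove such a converse, in a sharp quantitative form. It concerns periodic inertia matrices and Lyapunov functions that are quadratic in the velocity, without dynamic scaling. We show that their least gain on a workspace of radius $R$ is of order $R^d$ when the shortest triangular form has $d$ stages, and at least $e^{cR}$ when there is none. We then find $d=2$ for the ordinary two-link arm and $d=3$ for a spatial elbow manipulator. An ordinary planar arm with three or more links has no triangular form, so the extension suggested in [1] cannot produce one.

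The main difficulty is that a Lyapunov function supplies only an inequality, whereas a triangular form requires exact symmetries. We obtain the symmetries by summing the inequality over full turns of the joints.

Section II defines triangular forms and states the problem. Section III constructs the observers, and Section IV prepares the converse. The main results are in Section V, examples in Section VI, and conclusions in Section VII.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $e_j$ is the $j$th unit vector. For a Riemannian metric $g=\langle\cdot,\cdot\rangle$, $\nabla$ is the Levi-Civita connection, $V^\flat=\langle V,\cdot\rangle$, and integrals use the Riemannian volume. $\mathcal L$ is the Lie derivative and $\odot$ is the symmetric product. The positive constants $c,c'$ may change from line to line.

## II. Triangular Forms

### A. Manipulator Dynamics

Consider
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)=\tau,\qquad q\in\mathbb R^n, \tag{1}$$
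where $G$ is smooth and $C$ is formed from the Christoffel symbols of $M$. The following assumption is made throughout. It holds for serial manipulators with revolute joints.

**Assumption 1.** $M$ is smooth, positive definite, and $2\pi$-periodic in each coordinate.

Put $v=\dot q$, $u=\tau-G(q)$ and $g=dq^TM\,dq$. Then (1) reads $\dot v+\mathcal C(v,v)=M^{-1}u$, where $\mathcal C(v,w)=M^{-1}C(q,v)w$ is symmetric. Motions with $u=0$ are called free.

### B. Coordinate Transformation

**Definition 1.** A *triangular form with $m$ stages* is a smooth transformation $x=\Psi(q)$, $z=T(q)\dot q$, with $\Psi(0)=0$ and with $\partial\Psi/\partial q$ and $T$ periodic and nonsingular, that turns (1) into
$$\dot x_j=A_j(q)z_j,\qquad \dot z_j=f_j(q,z_1,\dots,z_{j-1})+D_j(q)u,\qquad j=1,\dots,m. \tag{2}$$
Here $x_j,z_j\in\mathbb R^{n_j}$, $A_j+A_j^T>0$, $f_1=0$, and each $f_j$ is homogeneous quadratic in $z$. The form is *scalar* if every $n_j=1$. The *depth* $d$ is the least possible $m$, and $d=\infty$ if there is no triangular form.

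Suppose that in coordinates $x$ with periodic differentials,
$$g=\sum_{j=1}^m dx_j^T\,M_j(x_{j+1},\dots,x_m)\,dx_j . \tag{3}$$
Then Lagrange's equations give (2) with $z_j=M_j\dot x_j$ and $A_j=M_j^{-1}$.

For the two-link arm, $M$ depends only on $q_2$. Following [6], [7], set
$$x_1=q_1+\int_0^{q_2}\frac{M_{12}}{M_{11}},\qquad x_2=\int_0^{q_2}\sqrt{\frac{\det M}{M_{11}}}. \tag{4}$$
Then $g=M_{11}dx_1^2+dx_2^2$, and the resulting $T$ is the matrix used in [1].

**Remark 1.** In [1] a further state with $\dot x_1=z_1$ is used. The form $M_{11}dq_1+M_{12}dq_2$ is not closed unless $M_{11}$ is constant, so that state is a path integral, as in the erratum to [1]. The factors $A_j$ in (2) allow $x$ to be a function of the measured position.

### C. Problem Formulation

An observer is a system
$$\dot\xi=F(\xi,q,\tau),\qquad \hat v=H(\xi,q),\qquad \xi\in\mathbb R^p,$$
of any order $p$. Its error is $\tilde v=\hat v-v$.

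**Definition 2.** A *quadratic certificate* with rate $\lambda>0$ on an open set $\mathcal Q\subset\mathbb R^n$ is a function
$$W=\tfrac12v^TP(q)v-\alpha(\xi,q)^Tv+w(\xi,q)$$
with $C^1$ coefficients such that, for $q\in\mathcal Q$ and all $v,\xi,\tau$,
$$W\ge\tfrac12\tilde v^TM(q)\tilde v,\qquad \dot W\le-2\lambda W. \tag{5}$$
Its *gain* is $\sup_{q\in\mathcal Q}\|\alpha(0,q)\|$.

The first inequality fixes the scale of $W$ and implies $P\ge M$. The basic example is the error energy $W=\frac12\tilde v^TM\tilde v$. There $\alpha=MH$, so the gain measures the output injection. Position error terms, and cross terms between position and velocity errors, are also allowed.

Let $\beta_\lambda(R)$ be the infimum of the gain over all observers and all their quadratic certificates with rate $\lambda$ on $\{\|q\|<R\}$, with $\inf\emptyset=\infty$. The problem is to determine the growth of $\beta_\lambda(R)$.

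## III. Observer Design

### A. Reduction to a Differential Inequality

For a vector field $V$, put $S_V=\frac12\mathcal L_Vg$. Then $\operatorname{tr}S_V=\operatorname{div}V$. Moreover, $S_V(v,v)=\langle\nabla_vV,v\rangle$ is the time derivative of $\langle V,\dot q\rangle$ along the free motion with velocity $v$. Fields with $S_V\ge0$ are called *monotone* [14].

**Lemma 1.**

(i) For any quadratic certificate and any fixed $\xi$, the field $V=M^{-1}\alpha(\xi,\cdot)$ satisfies $S_V\ge\lambda g$ on $\mathcal Q$.

(ii) Let $H$ be smooth, with $\xi\mapsto H(\xi,q)$ a diffeomorphism of $\mathbb R^n$ for each $q$. Suppose $S_{H(\xi,\cdot)}\ge\lambda g$ on $\mathcal Q$ for each $\xi$. Then the error energy is a quadratic certificate with rate $\lambda$ on $\mathcal Q$ for the observer
$$\dot\xi=H_\xi^{-1}\big[M^{-1}u-\mathcal C(H,H)-H_qH\big],\qquad \hat v=H(\xi,q), \tag{6}$$
where subscripts denote Jacobians.

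*Proof.* (i) For fixed $q,\xi,\tau$, the expression $\dot W+2\lambda W$ is a nonpositive polynomial in $v$ of degree at most three. Hence its cubic part vanishes and its quadratic part is nonpositive. The derivative of $\frac12v^TPv$ has only cubic and linear terms, and that of $w$ is affine. So the quadratic part is $-S_V(v,v)+\lambda v^TPv$. Since $P\ge M$, the claim follows.

(ii) Equations (1) and (6) give
$$\dot{\tilde v}+\mathcal C(v,\tilde v)=-H_q\tilde v-\mathcal C(\tilde v,H)=-\nabla_{\tilde v}H.$$
The left side is the covariant derivative of $\tilde v$ along the motion. Thus $\dot W=-S_H(\tilde v,\tilde v)\le-2\lambda W$. ∎

Now assume (2). By periodicity there are $\delta,L>0$ such that
$$z_j^TA_jz_j\ge\delta\|z_j\|^2,\qquad \|A_j\|\le L,\qquad \|f_j\|\le L\sum_{i<j}\|z_i\|^2,$$
and also $v^TMv\le L\|z\|^2$ and $\|x\|\le L\|q\|$. Put $k_*=2\lambda L/\delta$. We take $H=M^{-1}T^Ta(\xi,x)$, so that $\langle H,v\rangle=\sum_ja_j^Tz_j$ and
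$$S_H(v,v)=\sum_{i,j}z_j^T\frac{\partial a_j}{\partial x_i}A_iz_i+\sum_ia_i^Tf_i. \tag{7}$$

### B. Bounded Workspace

For $R\ge1$ and $j=m,\dots,1$, define
$$a_j=k_j(x_j-\xi_j),\qquad k_j=k_*+\frac L\delta\sum_{i>j}k_i\Big(LR+\sqrt{1+\|\xi_i\|^2}\Big).$$
Each $k_j$ depends only on $\xi_{j+1},\dots,\xi_m$, so $\xi\mapsto a$ is a diffeomorphism. For $\|q\|<R$, (7) gives
$$S_H(v,v)\ge\sum_j\Big(\delta k_j-L\sum_{i>j}\|a_i\|\Big)\|z_j\|^2\ge\delta k_*\|z\|^2\ge\lambda v^TMv.$$
At $\xi=0$ we have $k_j\le c'\lambda R^{m-j}$. By Lemma 1(ii),
$$\beta_\lambda(R)\le c'\lambda R^m. \tag{8}$$

### C. Unbounded Workspace

Suppose the form is scalar. Put $y=x-\xi$ and $p_j=2^{n-j}$, and define
$$r_j=1+\sum_{i\ge j}(\kappa_iy_i)^{2p_i},\qquad b_j=k_jr_j^{1-1/p_j},\qquad a_j=b_jy_j, \tag{9}$$
now with constants $k_j\ge k_*$ and $\kappa_j>0$. The function $a_j$ depends only on $y_j,\dots,y_n$, and $\partial a_j/\partial y_j\ge b_j\ge k_*$. So $\xi\mapsto a$ is again a diffeomorphism.

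We have $|\kappa_iy_i|\le r_i^{1/(2p_i)}$ for all $i$. For $i>j$ we also have $1\le r_i\le r_j$ and $2p_i\le p_j$. Therefore, for $i>j$,
$$|a_i|\le\frac{k_i}{\kappa_i}r_i^{1-1/(2p_i)}\le\frac{k_i}{\kappa_ik_j}\,b_j,$$
$$\Big|\frac{\partial a_j}{\partial y_i}\Big|\le\frac{2p_i\kappa_ik_j}{\kappa_j}\,r_j^{-1/(2p_j)}r_i^{1-1/(2p_i)}\le\frac{2p_i\kappa_i}{\kappa_j}\sqrt{\frac{k_j}{k_i}}\;\sqrt{b_ib_j}.$$
Choose $k_n,\kappa_n,k_{n-1},\kappa_{n-1},\dots$ in this order, so large that the coefficients of $b_j$ and $\sqrt{b_ib_j}$ on the right are at most $\varepsilon=\delta/(4nL)$. Then (7) yields, for all $q$ and $\xi$,
$$S_H(v,v)\ge(\delta-2nL\varepsilon)\sum_jb_jz_j^2\ge\lambda v^TMv. \tag{10}$$

For the two-link arm, $a_1$ and $a_2$ are the estimates of $\dot x_1$ and $\dot x_2$ in (4):
$$a_1=k_1y_1\sqrt{1+(\kappa_2y_2)^2+(\kappa_1y_1)^4},\qquad a_2=k_2y_2.$$

## IV. Symmetries Forced by Monotone Fields

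The converse is proved by induction on the dimension, which needs a slightly wider setting. A *periodic manifold* is a contractible Riemannian $n$-manifold $N$ with a free, properly discontinuous, cocompact isometric action of $\Gamma\cong\mathbb Z^n$. "Periodic" then means $\Gamma$-invariant.

Let $\gamma_1,\dots,\gamma_n$ generate $\Gamma$, and put $\Delta_j=\gamma_j^*-I$. Let $\mathfrak k$ be the finite-dimensional space of Killing fields, that is, fields with $S_K=0$. Let $\mathfrak a\subset\mathfrak k$ consist of the periodic ones. Recall that a distributional Killing field is smooth, and that on a connected manifold it is zero if it vanishes on an open set.

The use of lattice differences follows the Liouville theorems for periodic elliptic equations [15], [16]. The map $h$ below is the lift of the classical Albanese map.

### A. Killing Fields

**Lemma 2.**

(i) There is a proper harmonic map $h:N\to\mathbb R^n$ with $h\circ\gamma_j=h+e_j$. For $K\in\mathfrak a$, the derivative $\rho(K)=Kh$ is constant, and $\rho$ is injective. Every isometry commuting with $\Gamma$ fixes every $K\in\mathfrak a$. In particular, the fields in $\mathfrak a$ commute, and the nonzero ones vanish nowhere.

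(ii) If $K_1,\dots,K_n\in\mathfrak k$ satisfy $\Delta_iK_j=\Delta_jK_i$, then there is $Z\in\mathfrak k$ with $K_j-\Delta_jZ\in\mathfrak a$ for all $j$.

*Proof.* (i) Obtain $h$ by integrating the harmonic 1-forms on $N/\Gamma$ dual to the generators. It is proper by equivariance. The induced map $N/\Gamma\to\mathbb R^n/\mathbb Z^n$ is a homotopy equivalence of closed $n$-manifolds, hence onto. By Sard's theorem, $dh$ is invertible on a nonempty open set.

For $K\in\mathfrak a$, the function $Kh$ is periodic and harmonic, hence constant. If it is zero, then $K$ vanishes on that open set, so $K=0$. If an isometry $\sigma$ commutes with $\Gamma$, then $h\circ\sigma-h$ is likewise constant. Hence $\rho(\sigma^*K)=\rho(K)$, and $\sigma^*K=K$.

(ii) First let $Z\in\mathfrak k$ have all $\Delta_iZ\in\mathfrak a$, and let $\Theta$ be the matrix with columns $\rho(\Delta_iZ)$. Put $\Pi=[\langle dh^i,dh^j\rangle]$ and $\Sigma=\int_{N/\Gamma}\Pi>0$. We claim that
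$$\Sigma^{-1}\Theta\ \text{ is skew-symmetric.} \tag{11}$$
The function $Zh-\Theta h$ is periodic and harmonic, hence constant. Thus $Z\Pi=\Theta\Pi+\Pi\Theta^T$. The field $Y=Z-\sum_ih^i\Delta_iZ$ is periodic. Its divergence is the constant $-\operatorname{tr}\Theta$, which must therefore vanish. Fields in $\mathfrak a$ annihilate $\Pi$, so $Z\Pi=Y\Pi$, which has integral zero over $N/\Gamma$. Hence $\Theta\Sigma+\Sigma\Theta^T=0$, proving (11).

The $\Delta_j$ commute. Fitting's decomposition therefore gives invariant summands $\mathfrak k=\mathfrak k_0\oplus\dots\oplus\mathfrak k_n$, with every $\Delta_j$ nilpotent on $\mathfrak k_0$ and with $\Delta_i$ invertible on $\mathfrak k_i$ for $i\ge1$. In the summand $\mathfrak k_i$, the choice $Z=\Delta_i^{-1}K_i$ gives $\Delta_jZ=K_j$. So we may assume that all $K_j$ lie in $\mathfrak k_0$ and that not all are zero.

The arrays $K_{i_1\dots i_r}=\Delta_{i_1}\cdots\Delta_{i_{r-1}}K_{i_r}$ are symmetric in their indices. Take the largest $r$ for which the array is nonzero. Its entries lie in $\mathfrak a$, so it suffices to exclude $r\ge2$. In that case fix $i_3,\dots,i_r$ and apply (11) to each $K_{j\,i_3\dots i_r}$. The numbers
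$$t_{lij}=\big(\Sigma^{-1}\rho(K_{ij\,i_3\dots i_r})\big)_l$$
are skew in $(l,i)$ and symmetric in $(i,j)$. Hence they vanish. Since $\rho$ is injective, the array vanishes, a contradiction. ∎

We also use the following compactness theorem [17, Ch. II]. On a bounded smooth Euclidean domain, a sequence of vector fields that is bounded in $L^1$ together with its symmetrized gradients has a subsequence converging in $L^1$. In a chart, $S_V$ differs from the symmetrized gradient of $V^\flat$ by terms of order zero. A partition of unity therefore gives the same statement for $S_V$ on bounded smooth domains of $N$.

**Lemma 3.** Let $V^\nu$ be $C^1$ fields on open sets exhausting $N$, with $S_{V^\nu}$ bounded in $L^1_{\rm loc}$. Then there are $Z^\nu\in\mathfrak k$ such that a subsequence of $V^\nu-Z^\nu$ converges in $L^1_{\rm loc}$. If $S_{V^\nu}\to0$ in $L^1_{\rm loc}$, the limit can be taken to be zero.

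*Proof.* Fix a small ball $\mathcal O_0$. On every bounded connected smooth domain $\mathcal O\supset\mathcal O_0$,
$$\|V\|_{L^1(\mathcal O)}\le c_{\mathcal O}\big(\|S_V\|_{L^1(\mathcal O)}+\|V\|_{L^1(\mathcal O_0)}\big).$$
Otherwise compactness would give a nonzero Killing field on $\mathcal O$ vanishing on $\mathcal O_0$.

Choose $Z^\nu\in\mathfrak k$ minimizing $t_\nu=\|V^\nu-Z^\nu\|_{L^1(\mathcal O_0)}$. Suppose $t_\nu\to\infty$ along a subsequence. By the inequality and a diagonal argument, $(V^\nu-Z^\nu)/t_\nu$ then has a limit point in $L^1_{\rm loc}$. This limit is a Killing field on $N$ at $L^1(\mathcal O_0)$-distance one from $\mathfrak k$, which is absurd. So $t_\nu$ is bounded, and the same diagonal argument applies to $V^\nu-Z^\nu$. If $S_{V^\nu}\to0$, the limit is Killing and can be absorbed into $Z^\nu$. ∎

### B. Splitting Off a Stage

For a subspace $E\subset\mathfrak a$, let $\mathcal H$ be the distribution orthogonal to its fields. Let $\omega$ be the $E$-valued 1-form with kernel $\mathcal H$ and $\omega(K)=K$ for $K\in E$. It is invariant under $\mathfrak a$, so $d\omega(K,\cdot)=0$ for $K\in E$. Hence $\mathcal H$ is integrable if and only if $d\omega=0$. In that case we call $E$ *split*.

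Let $E$ be split, of dimension $n_E$. Write $\omega=dx$ and $B=x^{-1}(0)$. The flows of $E$ translate $x$, so
$$N=E\times B,\qquad g=dx^TM_E(y)\,dx+g_B,\qquad y\in B. \tag{12}$$
By Lemma 2(i), an isometry $\sigma$ commuting with $\Gamma$ has the form
$$\sigma(x,y)=(x+c_\sigma,\ \bar\sigma y), \tag{13}$$
where $\bar\sigma$ is an isometry of $B$. We record three consequences.

First, $B$ is a periodic manifold. It is contractible by (12). Since $h(x,y)=\rho(x)+h(0,y)$, the map $h$ induces a proper equivariant map $B\to\mathbb R^n/\rho(E)$. Choose $n-n_E$ of the vectors $e_j$ that give a basis of this quotient. The corresponding $\bar\gamma_j$ then generate a group $\Gamma_B$ acting freely, properly discontinuously and cocompactly on $B$.

Second, after choosing a basis of $E$, the product lattice $\mathbb Z^{n_E}\times\Gamma_B$ acts isometrically on $N$ and commutes with $\Gamma$. By Lemma 2(i), it defines the same space $\mathfrak a$.

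Third, (13) gives $\mathfrak a=E\oplus\mathfrak b$, where $\mathfrak b$ consists of periodic Killing fields of $B$. If $E'\subset\mathfrak b$ is split in $B$, then $E\oplus E'$ is split in $N$.

**Lemma 4.** On a periodic manifold, let $\mathfrak b$ be any subspace of $\mathfrak a$. Let $U$ be an $L^1_{\rm loc}$ field with $\Delta_jU\in\mathfrak b$ for all $j$. Suppose that $S_U\ge0$ and $S_U\ne0$ as a distribution. Then $\mathfrak b$ contains a nonzero split subspace.

*Proof.* The identities below are linear in $U$ with smooth coefficients, so they hold for distributions.

Write $K_j=\Delta_jU$ and $U=Y+\sum_jh^jK_j$, with $Y$ periodic. Then $S_U=S_Y+\sum_jdh^j\odot K_j^\flat$, and the last sum is periodic and invariant under $\mathfrak a$. The flows of $\mathfrak a$ form the identity component of the isometry group of $N/\Gamma$, which is compact. Averaging $Y$ over this group preserves the inequality $S_U\ge0$ and the positive number $\int_{N/\Gamma}\operatorname{tr}S_U$. We may therefore assume that
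$$[K,U]=\Lambda K:=\sum_j\rho^j(K)K_j,\qquad K\in\mathfrak a.$$

Since $\operatorname{div}U=\operatorname{div}Y+\operatorname{tr}\Lambda$, integration gives $\operatorname{tr}\Lambda>0$. Let $E$ be the real invariant subspace of $\Lambda$ belonging to the eigenvalues with positive real part. Then $0\ne E\subset\mathfrak b$ and $\operatorname{tr}\Lambda\le\operatorname{tr}\Lambda|_E$. We show that $E$ is split.

Let $M_E$ be the Gram matrix of a basis of $E$, and put $\varrho=(\det M_E)^{-1/2}$. For $K,K'\in E$,
$$2S_U(K,K')=Y\langle K,K'\rangle+\langle\Lambda K,K'\rangle+\langle K,\Lambda K'\rangle.$$
Taking the trace over $E$ and subtracting it from $\operatorname{div}U$ gives
$$\varrho\operatorname{tr}_{\mathcal H}S_U=\operatorname{div}(\varrho Y)+\varrho\,(\operatorname{tr}\Lambda-\operatorname{tr}\Lambda|_E).$$
The left side is a nonnegative measure, while the right side has nonpositive integral over $N/\Gamma$. Hence $\operatorname{tr}_{\mathcal H}S_U=0$ and $\operatorname{tr}\Lambda=\operatorname{tr}\Lambda|_E$. Since $S_U\ge0$, we obtain
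$$\operatorname{div}(\varrho Y)=0,\qquad S_U(X,\cdot)=0\quad\text{for }X\in\mathcal H. \tag{14}$$

Let $X_a$ be a local orthonormal frame of $\mathcal H$. For $K\in E$, (14) gives $\langle[U,X_a],K\rangle=-2S_U(X_a,K)=0$. So $[U,X_a]=\sum_bc_{ab}X_b$, and $S_U(X_a,X_b)=0$ says that $c_{ab}$ is skew. Evaluating on $\mathcal H$ and on $E$ now gives $\mathcal L_U\omega=\Lambda\omega$. Hence $\mathcal L_Ud\omega=\Lambda\,d\omega$.

By the Lyapunov equation, $E$ has an inner product with $(\Lambda K,K)_*\ge c\|K\|_*^2$. The function
$$\varphi=\sum_{a,b}\|d\omega(X_a,X_b)\|_*^2$$
is independent of the frame, smooth, periodic and invariant under $\mathfrak a$. When it is differentiated along $U$, the terms in $c_{ab}$ cancel by skewness. Thus $Y\varphi=U\varphi\ge2c\varphi$. But (14) gives $\int_{N/\Gamma}\varrho\,Y\varphi=0$. Hence $\varphi=0$, and $d\omega=0$. ∎

### C. A Boundary Estimate

Now let $E$ be a split subspace of largest dimension, possibly zero, and suppose $\dim B>0$ in (12). Then the complement $\mathfrak b$ contains no nonzero subspace that is split in $B$. Replace $\Gamma$ by the product lattice. Fix $\mathcal F=[0,1]^{n_E}\times\mathcal F_B$, where $\mathcal F_B$ is a closed ball whose translates cover $B$.

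**Lemma 5.** There are a compact set $\mathcal F'$ and a constant $c'$ such that
$$\int_{\mathcal F}\operatorname{tr}_{\mathcal H}S_V\le c'\sum_j\int_{\mathcal F'}|\Delta_jS_V|$$
for every monotone $C^1$ field $V$ defined near $\mathcal F'\cup\bigcup_j\gamma_j\mathcal F'$.

*Proof.* Otherwise there are monotone fields $V^\nu$, on sets exhausting $N$, with
$$\int_{\mathcal F}\operatorname{tr}_{\mathcal H}S_{V^\nu}=1,\qquad \Delta_jS_{V^\nu}\to0\ \text{ in }L^1_{\rm loc}. \tag{15}$$
We pass to subsequences freely. Lemma 3, applied to $\Delta_jV^\nu$, gives $K_j^\nu\in\mathfrak k$ with
$$\Delta_jV^\nu-K_j^\nu\to0\ \text{ in }L^1_{\rm loc}. \tag{16}$$
It follows that $\Delta_iK_j^\nu-\Delta_jK_i^\nu\to0$. Since $\mathfrak k$ is finite-dimensional, corrections to the $K_j^\nu$ that tend to zero make these differences vanish exactly. By Lemma 2(ii), after subtracting a Killing field from $V^\nu$ we may assume $K_j^\nu\in\mathfrak a$. This does not affect (15).

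Let $\bar V^\nu(y)$ be the average over $x\in[0,1]^{n_E}$ of the $B$-component of $V^\nu(x,y)$. By (12), $S_{\bar V^\nu}$ is the average of $S_{V^\nu}|_{\mathcal H}$, so it is nonnegative. By (15), the integral of its trace over $\mathcal F_B$ stays between two positive constants, and its lattice differences tend to zero. Hence it is bounded in $L^1_{\rm loc}$. Lemma 3 gives Killing fields $Z^\nu$ of $B$ with $\bar V^\nu-Z^\nu\to U$. The limit satisfies $S_U\ge0$. Testing its trace against a cutoff equal to one on $\mathcal F_B$ shows that $S_U\ne0$.

For the generators of $\Gamma_B$, (16) gives
$$\Delta_jU=\lim_\nu\big(\bar K_j^\nu-\Delta_jZ^\nu\big),$$
where $\bar K_j^\nu$ is the $\mathfrak b$-component of $K_j^\nu$. The tuples $(\bar K_j-\Delta_jZ)_j$, with $\bar K_j\in\mathfrak b$ and $Z$ Killing on $B$, form a finite-dimensional space, which is closed. So some Killing field $Z$ has $\Delta_j(U+Z)\in\mathfrak b$ for all $j$. Lemma 4, applied on $B$, gives a nonzero split subspace of $\mathfrak b$. This is a contradiction. ∎

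## V. Main Results

**Theorem 1.** Under Assumption 1, there are $c,c',R_0>0$, depending only on $M$, such that for all $\lambda>0$ and $R\ge R_0$,
$$c\lambda R^d\le\beta_\lambda(R)\le c'\lambda R^d\quad\text{if }d<\infty,\qquad\qquad \beta_\lambda(R)\ge\lambda e^{cR}\quad\text{if }d=\infty.$$
If $d<\infty$, the upper bound is achieved by an observer with $n$ states whose certificate is the error energy, and the inertia has the form (3) with $d$ blocks.

*Proof.* Start with $N=(\mathbb R^n,g)$. Choose a split subspace of largest dimension, pass to $B$, and repeat. Let $\ell$ be the number of steps needed to reach a point. Put $\ell=\infty$ if we instead reach a manifold of positive dimension with no nonzero split subspace. If $\ell<\infty$, repeated use of (12) gives (3) with $\ell$ blocks, and repeated use of (13) shows that the $dx_j$ are periodic. Thus $d\le\ell$.

We claim the following for every periodic manifold, with $\ell$ defined in the same way. If $R$ is large and $S_V\ge g$ on the geodesic ball $\mathcal B_R$ about a fixed point, then
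$$\int_{\mathcal B_R}\operatorname{div}V\ \ge\ \begin{cases}cR^{\,n+\ell-1},&\ell<\infty,\\ e^{cR},&\ell=\infty.\end{cases} \tag{17}$$
We argue by induction on $n$. For $\ell=1$, the claim follows from $\operatorname{div}V\ge n$ and $\operatorname{vol}\mathcal B_R\ge cR^n$.

Otherwise use the setting of Lemma 5. For integers $r\ge0$, define
$$\Phi(r)=\sum_{|\gamma|_\infty\le r}\int_{\gamma\mathcal F}\operatorname{tr}S_V,\qquad \Phi_{\mathcal H}(r)=\sum_{|\gamma|_\infty\le r}\int_{\gamma\mathcal F}\operatorname{tr}_{\mathcal H}S_V.$$
Apply Lemma 5 to the monotone field $\sum_{|\gamma|_\infty\le r}\gamma^*V$. Each of its lattice differences telescopes to a sum over two faces of the cube. Moreover, $|S_V|\le\operatorname{tr}S_V$, and finitely many translates of $\mathcal F$ cover $\mathcal F'$. Hence there is a fixed integer $r_0\ge1$ such that
$$\Phi_{\mathcal H}(r)\le c'\big[\Phi(r+r_0)-\Phi(r-r_0)\big],\qquad r_0\le r\le2r_*. \tag{18}$$
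Here $r_*=\lfloor c_0R\rfloor$, with $c_0>0$ so small that all the sets involved lie in $\mathcal B_R$.

If $E=0$, then $\Phi_{\mathcal H}=\Phi$, and (18) gives
$$\Phi(r+r_0)\ge(1+1/c')\,\Phi(r-r_0).$$
Since $\Phi(0)\ge n\operatorname{vol}\mathcal F$, iteration gives exponential growth, as in Toupin's proof of Saint-Venant's principle [18]. The translates of $\mathcal F$ have bounded overlap, so (17) follows.

If $E\ne0$, summing (18) over $r_*\le r\le2r_*$ gives
$$r_*\Phi_{\mathcal H}(r_*)\le c'\int_{\mathcal B_R}\operatorname{div}V.$$
The cells counted in $\Phi_{\mathcal H}(r_*)$ cover the product of $[-r_*,r_*]^{n_E}$ with a ball of radius $cR$ in $B$. For each fixed $x$, the $B$-component of $V(x,\cdot)$ is a field on that ball, and its tensor $S$ equals $S_V|_{\mathcal H}\ge g_B$. Apply the induction hypothesis to it and integrate in $x$. For finite $\ell$ we obtain
$$\int_{\mathcal B_R}\operatorname{div}V\ge cR\cdot R^{n_E}\cdot R^{(n-n_E)+(\ell-1)-1}=cR^{\,n+\ell-1}.$$
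For $\ell=\infty$ we obtain an exponential bound in the same way. This proves (17).

Now take any quadratic certificate on $\{\|q\|<R\}$. By Lemma 1(i), the field $V=\lambda^{-1}M^{-1}\alpha(0,\cdot)$ satisfies $S_V\ge g$. The divergence theorem gives
$$\int_{\|q\|\le R/2}\operatorname{div}V\le c'\lambda^{-1}R^{n-1}\sup_{\|q\|<R}\|\alpha(0,q)\|.$$
The domain of integration contains a geodesic ball of radius $cR$. By (17), $\beta_\lambda(R)\ge c\lambda R^\ell$ if $\ell<\infty$, and $\beta_\lambda(R)\ge\lambda e^{cR}$ if $\ell=\infty$. If $d<\infty$, comparison with (8) for $m=d$ forces $\ell\le d$. Thus $\ell=d$ in all cases, and the theorem follows. ∎

The proof also shows how to compute the depth: split off a subspace of largest dimension at each step, and count the steps.

**Theorem 2.** Let Assumption 1 hold, and let $\lambda>0$.

(i) If (1) has a scalar triangular form, the $n$-state observer (6), (9) satisfies
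$$\tilde v(t)^TM(q(t))\tilde v(t)\le e^{-2\lambda t}\,\tilde v(0)^TM(q(0))\tilde v(0)$$
for all initial conditions and torques, as long as the motion exists. Its output obeys $\|H(\xi,q)\|\le c'(1+\|\xi\|+\|q\|)^{2^n-1}$.

(ii) If some observer has a quadratic certificate on $\mathbb R^n$ with subexponential growth, that is, $\|\alpha(0,q)\|\le e^{o(\|q\|)}$, then (1) has a triangular form.

(iii) For $n=2$, an observer as in (ii) exists if and only if $g$ has a nonzero periodic Killing field.

*Proof.* (i) The decay follows from (10) and Lemma 1(ii). The observer state cannot escape in finite time, because $\tilde v$ is bounded and $(\xi,q)\mapsto(\hat v,q)$ is a diffeomorphism. The growth bound follows from $|a_j|\le(k_j/\kappa_j)r_j^{1-1/(2p_j)}$.

(ii) This is immediate from Theorem 1.

(iii) If there is no such field, then $d=\infty$ and (ii) applies. If there is one, it spans a split subspace, since line fields are integrable. Using arc length on $B$, (12) becomes (3) with two scalar blocks, and (i) applies. ∎

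We turn to planar arms with $n$ links. Let $m_j,l_j,J_j>0$ be the masses, lengths and moments of inertia. The mass center of link $j$ lies on its axis, at signed distance $l_{cj}$ from joint $j$. Negative values represent counterweights. Put
$$\mu_j=m_jl_{cj}+l_j\sum_{i>j}m_i.$$
The conditions $\mu_j=\dots=\mu_n=0$ say that the arm is statically balanced about joints $j,\dots,n$. In the absolute angles $\theta_j=q_1+\dots+q_j$,
$$g=\sum_jI_j\,d\theta_j^2+2\sum_{i<j}l_i\mu_j\cos(\theta_i-\theta_j)\,d\theta_i\,d\theta_j,$$
with constants $I_j>0$.

**Theorem 3.** For such an arm, let $s$ be the largest $j\ge2$ with $\mu_j\ne0$, and let $s=1$ if there is none. If $s\le2$, then $d=s$ and a scalar triangular form exists. If $s\ge3$, then $d=\infty$. Consequently, an observer with a global quadratic certificate of subexponential growth exists if and only if $\mu_3=\dots=\mu_n=0$.

*Proof.* For $s=1$ the metric is constant and diagonal. Let $s\ge2$. Then $g=g_s+\sum_{j>s}I_jd\theta_j^2$, where $g_s$ involves only $\theta_1,\dots,\theta_s$. The field $K_0=\sum_{i\le s}\partial/\partial\theta_i$ lies in $\mathfrak a$, and $\eta=K_0^\flat$ satisfies
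$$d\eta=-2\sum_{i<j\le s}l_i\mu_j\sin(\theta_i-\theta_j)\,d\theta_i\wedge d\theta_j.$$
This vanishes exactly where $\theta_i-\theta_s\in\pi\mathbb Z$ for all $i<s$, which is a submanifold of dimension $n-s+1$. By Lemma 2(i), every field in $\mathfrak a$ preserves $d\eta$, so it is tangent to this submanifold. Nonzero fields in $\mathfrak a$ vanish nowhere, so $\dim\mathfrak a\le n-s+1$. Hence
$$\mathfrak a=\mathbb RK_0\oplus E_0,\qquad E_0=\operatorname{span}\{\partial/\partial\theta_j:j>s\}.$$

If $s=2$, then $\dim\mathfrak a<n$, so $d>1$. The coordinates (4), together with $\theta_3,\dots,\theta_n$, give (3) with two diagonal blocks. Thus $d=2$, and the blocks can be refined into scalar ones.

Let $s\ge3$. For a sign vector $\epsilon\in\{\pm1\}^{s-1}$, consider a point with $\cos\theta_i=\epsilon_i$ for $i<s$ and $\theta_s=\pi/2$. Let $M_0$ be the leading $(s-1)\times(s-1)$ block of the matrix of $g_s$ at $\theta=0$. At the chosen point,
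$$\eta=\sum_{i<s}\epsilon_i(M_0\epsilon)_i\,d\theta_i+I_s\,d\theta_s,\qquad d\eta=2\mu_s\sum_{i<s}\epsilon_il_i\,d\theta_i\wedge d\theta_s.$$
If $\eta\wedge d\eta$ vanished identically, $M_0\epsilon$ would be a multiple of $(l_1,\dots,l_{s-1})^T$ for every $\epsilon$. This is impossible, because $M_0$ is invertible and $s-1\ge2$.

So $\mathfrak a$ is not split, and $E_0$ is a split subspace of largest dimension. Its base carries the metric $g_s$. By the same argument, the periodic Killing fields of $g_s$ are the multiples of $K_0$, and they do not form a split subspace. Hence $d=\infty$. The last assertion follows from Theorem 2. ∎

In particular, $d=\infty$ whenever $n\ge3$ and the mass center of the last link is not at its joint.

**Remark 2.** The lower bounds do not conflict with [10]–[12]. Dynamic scaling makes $P$ depend on the observer state, which Definition 2 excludes. For an unbalanced planar three-link arm, Theorem 3 shows that a global design must either leave the class of Definition 2, as dynamic scaling does, or accept at least exponential growth.

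**Remark 3.** The proof of Lemma 1(i) uses only $P\ge M$, the decay of $W$, and the fact that $\tau$ and $\dot\xi$ do not depend on $v$. The lower bounds therefore also hold for closed-loop Lyapunov functions of the same form under any dynamic position feedback.

## VI. Examples

**Example 1 (spatial elbow manipulator).** Mount a two-link arm with $\mu_2\ne0$ in a vertical plane that turns about a vertical axis through the angle $q_1$. If the links are symmetric about this plane, then
$$g=I(q_2,q_3)\,dq_1^2+g',$$
where $g'$ is the two-link metric in $(q_2,q_3)$. Applying (4) to $g'$ gives (3) with three scalar blocks. Theorem 2 then provides a global observer with three states.

Suppose that $I$ depends on the shoulder angle $q_2$, as it does for an ordinary arm. By the proof of Theorem 3, the periodic Killing fields of $g'$ are the multiples of $\partial/\partial q_2$, and no nonzero multiple preserves $I$. Hence $\mathfrak a=\mathbb R\,\partial/\partial q_1$, and $d=1+2=3$. The least gain is of order $R^3$ for this arm, whereas it is at least exponential for the unbalanced planar arm with the same number of joints.

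**Example 2 (the exponential bound is attained).** Let $\phi_1(q_1)$ and $\phi_2(q_2)$ be smooth, positive, periodic and nonconstant. Take the Liouville metric
$$M=\phi\operatorname{diag}(\phi_1,\phi_2),\qquad \phi=\phi_1+\phi_2.$$
In the isothermal coordinates $\int\sqrt{\phi_i}\,dq_i$, a periodic Killing field is holomorphic and bounded, hence constant. It must also annihilate $\phi_1+\phi_2$, so it is zero. Thus $d=\infty$.

Put $x_\pm=q_1\pm q_2$, $z_\pm=\phi_1\phi_2\dot x_\pm$ and $\psi=\ln(1/\phi_1+1/\phi_2)$. Along free motions, Lagrange's equations give
$$\tfrac{d}{dt}(\phi\dot q_1)=\tfrac12\phi\,\partial_1\psi\,\dot x_+\dot x_-,\qquad \tfrac{d}{dt}(\phi\dot q_2)=-\tfrac12\phi\,\partial_2\psi\,\dot x_+\dot x_-.$$
Since $z_\pm=e^{-\psi}\phi\,\dot x_\pm$, it follows that $\dot z_\pm=-\psi_\pm\dot x_\pm z_\pm$, where $\psi_\pm=\frac12(\partial_1\psi\pm\partial_2\psi)$. Define $H$ by
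$$\langle H,v\rangle=k\sum_\pm\sinh\big(\kappa(x_\pm-\xi_\pm)\big)\,z_\pm,\qquad \kappa=1+\max_\pm\sup|\psi_\pm|.$$
Then $S_H(v,v)\ge k\phi_1\phi_2(\dot x_+^2+\dot x_-^2)$. For large $k$, Lemma 1(ii) gives a global observer whose gain on $\{\|q\|<R\}$ is at most exponential in $R$. So the exponential lower bound in Theorem 1 cannot be improved in general, and the growth hypothesis in Theorem 2(ii) cannot be dropped.

## VII. Conclusion

For Euler-Lagrange systems with periodic inertia, the number of stages of the shortest triangular form is the exact growth exponent of quadratic certificates for velocity observers. Without a triangular form, their growth is at least exponential. Among planar arms with mass centers on the link axes, the triangular form extends beyond two links only when the additional joints are balanced.

Two questions remain open. We have not determined which non-scalar triangular forms admit a single certificate of polynomial growth on all of $\mathbb R^n$. Nor do we know whether an unbalanced planar three-link arm has a global quadratic certificate of any growth.
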